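# A Dichotomy for Risk-Sensitive Equilibria in Concurrent Stopping Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *constrained existence problem* asks whether a stochastic game has an equilibrium in which each player's evaluation of the outcome lies in a given interval. In stopping games, it is undecidable when players evaluate by expectation, and NP-complete when they evaluate by the least or the greatest payoff of positive probability. Brice, Henzinger and Thejaswini asked which other equilibrium notions make it decidable, and whether value at risk does. We answer this question for all risk measures that are functions of the payoff distribution and whose values can be compared effectively.

We first show that if a measure distinguishes any two distributions with the same support, then the problem, with intervals allowed to be open, is undecidable. This holds for five-player turn-based stopping games, and needs no monotonicity, continuity or computability. For value at risk, at every tolerance level in $(0,1)$, closed intervals and payoffs $0$ and $1$ suffice.

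We then show that every other effectively comparable measure gives a decidable problem in concurrent stopping games. The same dichotomy holds for subgame-perfect equilibria. Finally, we classify the decidable measures that are normalised, monotone, translative and comparable in polynomial time. The problem is in NP for a one-parameter family joining the extreme optimist to the extreme pessimist, and PSPACE-complete for all the others.

## 1 Introduction

Stochastic games model systems in which several agents act on a shared, uncertain environment. In a *concurrent* game, the players repeatedly choose actions at the same time, and their choices determine a random move in a finite graph. They are paid when a terminal vertex is reached. The game is *stopping* if this happens almost surely, however they play.

A designer usually wants a stable behaviour that also meets a specification. This is the *constrained existence problem*, and for Nash equilibria it is undecidable, even in turn-based games [12]. One can recover algorithms by restricting to stationary strategies [2, 12], or by accepting an approximate answer [5].

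If we want exact answers and unrestricted strategies, we can instead change how players evaluate a random payoff, replacing expectation by another *risk measure*. Brice, Henzinger and Thejaswini studied two such changes [4]. Entropic risk reduces to expectation after a change of payoffs, and the problem remains undecidable. The *extreme* risk measures, the least and the greatest payoff of positive probability, give *extreme risk-sensitive equilibria* (XRSEs). Their constrained existence problem is NP-complete in turn-based games [4] and in concurrent stopping games [5].

In [5], the same authors observe that XRSEs are the only notion known to be decidable with unrestricted strategies, and call the search for others a central question. They suggest subgame-perfect XRSEs, and equilibria for *value at risk*, where a player ignores bad payoffs whose total probability is below a tolerance level. The reduction of [12] does not directly settle the latter case. It relies on players reacting to arbitrarily small gains in probability, and value at risk is unaffected by almost all such gains.

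**Contributions.** We treat all real-valued functions of the payoff distribution at once. Call such a measure *qualitative* if it depends only on the support of the distribution.

Our main result is that **every measure that is not qualitative has an undecidable constrained existence problem**, already in five-player turn-based stopping games (Theorem 9). In this generality, one of the constraints is a strict inequality. Closed rational constraints, as in [5], suffice for value at risk (Corollary 10) and for other usual measures (Theorem 11). Conversely, every qualitative measure whose values can be compared effectively has a decidable problem in concurrent stopping games (Theorem 12). Both statements also hold for subgame-perfect equilibria, so they settle decidability in stopping games for both suggestions of [5].

The undecidability proof must work while knowing almost nothing about the measure. From a two-counter machine, we build a game with an *observer* and three *testers*. If the machine does not halt, some tester can always deviate so as to obtain exactly the observer's payoff distribution. If it halts, the testers can be given a slightly different distribution, which none of them can alter. The only property of the measure that we use is that it separates some pairs of arbitrarily close distributions.

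Our second contribution describes the decidable side (Theorem 22). For measures that are normalised, monotone, translative and comparable in polynomial time, the classification in concurrent stopping games is as follows. Here min and max refer to the support.

| Risk measure | Constrained existence |
|---|---|
| the larger of $\min$ and $\max-\gamma$, for $\gamma\in[0,\infty]$ | in NP |
| any other qualitative measure, such as $(\min+\max)/2$ | PSPACE-complete |
| any measure that is not qualitative | undecidable |

The first row contains XRSEs, at $\gamma=0$ and $\gamma=\infty$. They are its only scale-invariant members (Corollary 23).

We borrow several ideas. The use of players who check a counter machine by threatening to quit comes from Ummels and Wojtczak [12], who built on [3]. Our counter tests use Brier's quadratic scoring rule [6]. Our upper bounds extend the anchoring technique of [4, 5], and reuse the ranks and the counting argument of [5].

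**Structure of the paper.** Section 2 fixes the definitions. Section 3 proves undecidability, and Section 4 treats qualitative measures. Section 5 discusses what remains open. Four proofs are deferred to the appendices.

## 2 Preliminaries

**Games.** We use the model of [5]. A *concurrent game* $\mathcal G$ has a finite set $V$ of vertices, an initial vertex $v_0$, a set $T\subseteq V$ of terminals, and a finite set $\Pi$ of players. At a vertex $v\notin T$, each player $i$ picks an action from a finite nonempty set $\mathsf{Av}_i(v)$. The action profile $\bar a$ leads to a vertex drawn from $\Delta(v,\bar a)$. A terminal $t$ pays $\mu_i(t)$ to player $i$.

Payoffs and transition probabilities are rational, $\Delta$ is given as an explicit table, and $\|\mathcal G\|$ is the size of the description. The game is *turn-based* if, at each vertex, at most one player has several actions. When nobody does, we say that *chance* moves.

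**Strategies.** A *history* is a sequence $v_0\bar a_0v_1\dots v_n$ of available action profiles and transitions of positive probability. A *strategy* maps each non-terminal history to a distribution over the available actions, with arbitrary real probabilities. Players randomise independently. We write $(\bar\sigma_{-i},\tau_i)$ for the profile $\bar\sigma$ in which player $i$ switches to $\tau_i$. A history is *compatible* with a profile if it has positive probability under it.

**Stopping games.** All our games are *stopping*: every profile reaches $T$ almost surely. The same is then true after every history, since every history is compatible with some profile.

**Lotteries and risk measures.** A *lottery* is a finitely supported probability distribution on $\mathbb Q$. It is *rational* if its probabilities are. We view lotteries on a finite set $S$ as vectors in $\mathbb R^S$. The payoff of player $i$ under $\bar\sigma$ is a lottery $L_i(\bar\sigma)$.

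**Definition 1 (Risk measure).** A *risk measure* is any function $\rho$ from lotteries to $\mathbb R$. It is:

- *qualitative* if $\rho(L)$ depends only on the support of $L$;
- *monotone* if $\rho(L)\le\rho(L')$ whenever $L((x,\infty))\le L'((x,\infty))$ for all $x$;
- *monetary* if it is monotone, gives the sure payoff $0$ the value $0$, and increases by $c$ when a rational $c$ is added to all payoffs;
- *effective* if, given rational lotteries $L,L'$ and a rational $c$, one can compare $\rho(L)$, $\rho(L')$ and $c$ exactly;
- *efficient* if these comparisons take polynomial time.

Write $\min L$ and $\max L$ for the extremes of the support of $L$. For $p\in(0,1)$, $\alpha\in[0,1]$ and $\gamma\in[0,\infty]$, the following measures are monetary:

$$
\begin{aligned}
\mathrm{VaR}_p(L)&=\max\{x\in\mathsf{Supp}(L)\mid L((-\infty,x))<p\},\\
\mathbb H_\alpha(L)&=(1-\alpha)\min L+\alpha\max L,\\
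\mathbb M_\gamma(L)&=\max\{\min L,\ \max L-\gamma\}.
\end{aligned}
$$

The first is *value at risk*, and the second is the *Hurwicz criterion*. The pessimistic and optimistic measures of [4] are $\mathbb M_\infty=\mathbb H_0$ and $\mathbb M_0=\mathbb H_1$.

**Equilibria and their constrained existence problem.** Suppose that each player $i$ has a measure $\rho_i$. We call $\rho_i(L_i(\bar\sigma))$ the *value* of $\bar\sigma$ for player $i$.

**Definition 2 (Equilibrium).** A profile $\bar\sigma$ is an *equilibrium* if $\rho_i(L_i(\bar\sigma_{-i},\tau_i))\le\rho_i(L_i(\bar\sigma))$ for all $i$ and $\tau_i$. It is *subgame-perfect* if its continuation after every history is an equilibrium of the game started there.

We fix a finite nonempty set $\mathcal R$ of risk measures, which is not part of the input.

**Problem 1 ($\mathrm{CE}(\mathcal R)$).** We are given a stopping game and, for each player $i$, a measure $\rho_i\in\mathcal R$ and an interval $I_i$. Each end of $I_i$ is rational or infinite, and may be open or closed. Is there an equilibrium whose value for each player $i$ lies in $I_i$?

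We write $\mathrm{SPCE}(\mathcal R)$ for the same question about subgame-perfect equilibria.

## 3 Undecidability for measures that are not qualitative

We reduce from the halting problem for deterministic two-counter machines started with empty counters, which is undecidable [8]. We first encode halting in the sign of an optimal value, then in the expected scores of three players, and finally in their lotteries.

### 3.1 An auxiliary control problem

**Definition 3 (System).** A *system* has finitely many *states*, each with a finite nonempty set of *rules*. A rule $r$ has a column vector $b_r\in\mathbb Q^2$, its *reward*, and two *branches* $(q_{r,j},D_{r,j})$, for $j=1,2$. Here $q_{r,j}$ is a state, and $D_{r,j}$ is a diagonal $2\times2$ matrix with rational entries in $[0,1/32]$.

A rule described with fewer branches is padded with zero matrices. Systems are close to the two-environment Markov decision processes of [10], with one coordinate per environment.

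A *policy* $\pi$ from a state $q$ is an infinite binary tree of rules: it chooses a rule $r$ of $q$, and policies $\pi_j$ from the states $q_{r,j}$. Its *return* is given by the geometrically convergent recursion
$$X^\pi=b_r+D_{r,1}X^{\pi_1}+D_{r,2}X^{\pi_2}.$$
For a row vector $\lambda\ge0$, let $F_q(\lambda)=\max_\pi\lambda X^\pi$. The maximum exists by compactness. The function $F_q$ is positively homogeneous, and satisfies
$$F_q(\lambda)=\max_r\Big(\lambda b_r+\sum_{j}F_{q_{r,j}}(\lambda D_{r,j})\Big).\tag{1}$$

**Lemma 4 (App. A.1).** *From a two-counter machine $M$ and a sign $e\in\{-1,+1\}$, one can compute a system with rewards in $[-\frac12,\frac12]^2$ and a state $q_0$ with the following property. If $M$ does not halt, then $F_{q_0}(1,1)=0$. If $M$ halts, then $F_{q_0}(1,1)$ is nonzero and has sign $e$.*

### 3.2 Testers

An *arena* is a turn-based stopping game between a *controller* and three *testers*, whose terminals carry a *score* in $[-2,2]$ for each tester instead of payoffs. A profile is *inert* if, after every history, no tester can change his own expected score by changing his strategy.

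**Lemma 5 (App. A.2).** *From $M$ and $e$, one can compute an arena $\mathcal A$ for which there is a real $\nu\le1/4$ with the following properties.*

1. *If $M$ does not halt, then $\nu=0$. Otherwise, $\nu$ is nonzero and has sign $e$.*
2. *Against every profile, some tester has a strategy giving him an expected score of at most $\nu$.*
3. *Whenever $0\le\delta\le\nu$, there is an inert profile in which all three expected scores equal $\delta$.*

A measure that is not monotone need not respect inequalities between scores. We therefore turn the inequality of Item 2 into an equality.

**Lemma 6.** *From $M$, one can compute an arena $\mathcal A^+$ such that:*

1. *if $M$ does not halt, then against every profile some tester has a strategy giving him an expected score of exactly $0$;*
2. *if $M$ halts, then for every small enough $\delta>0$ there is an inert profile in which all three expected scores equal $\delta$.*

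*Proof.* Testers $1$, $2$ and $3$ receive an offer, in this order. If tester $i$ accepts, the game ends with score $0$ for the other testers, and the controller chooses between the scores $0$ and $1$ for tester $i$. If all decline, the arena $\mathcal A$ for $e=+1$ is played.

Suppose that $M$ does not halt, and fix a profile. Apply Lemma 5(2) to its continuation in $\mathcal A$, obtaining a tester $i$ and a strategy. By declining and then following that strategy, he gets an expected score of at most $0$. By accepting, he gets at least $0$. His expected score is affine in his probability of accepting, so some probability gives exactly $0$.

If $M$ halts, let $0<\delta\le\nu$, and use Lemma 5(3) in $\mathcal A$. All testers decline, and a tester who accepts is given score $1$ with probability $\delta$. This profile is inert. ∎

### 3.3 From scores to lotteries

Fix a finite set $S\subset\mathbb Q$, a polytope $K$ with rational vertices that consists of lotteries with support $S$, and a vector $\eta\in\mathbb Q^S$ whose entries sum to $0$. We add a fifth player, the *observer*, who never moves.

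**Lemma 7.** *For every small enough rational $\kappa>0$, one can compute from any arena a five-player turn-based stopping game with the following properties.*

1. *A profile consists of a profile of the arena and one further randomised choice of the controller. This choice determines a lottery $B\in K$, and every $B\in K$ can be obtained.*
2. *The controller's payoff is always $0$, and the observer's lottery is $B$. A tester whose expected score in the arena is $y$ has the lottery $B-\kappa y\eta$.*
3. *If the profile of the arena is inert, then the whole profile is a subgame-perfect equilibrium, whatever the risk measures.*

*Proof.* Let $U$ be uniform on $S$. Choose a rational $\beta\in(0,1)$ such that $B\ge\beta U$ for every vertex $B$ of $K$. Let $\kappa$ be so small that $U-(\kappa/\beta)y\eta\ge0$ whenever $|y|\le2$.

With probability $1-\beta$, the controller picks a vertex $B$ of $K$, and the other four payoffs are drawn from $(B-\beta U)/(1-\beta)$. With probability $\beta$, the arena is played. At its end, the observer's payoff is drawn from $U$, and that of a tester with score $y$ from $U-(\kappa/\beta)y\eta$. All draws are independent.

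Items 1 and 2 follow by linearity. For Item 3, a tester's strategy affects his lottery only through his expected score. So in every subgame, no player can change their own lottery. ∎

**Lemma 8.** *Let $\rho$ be a risk measure, and let $I,J$ be intervals such that every element of $I$ exceeds every element of $J$. Suppose that there are $B_n\in K$ and positive reals $t_n\to0$ with*
$$\rho(B_n)\in I\quad\text{and}\quad\rho(B_n-t_n\eta)\in J.$$
*Then it is undecidable whether a five-player turn-based stopping game, in which everyone uses $\rho$, has an equilibrium with the observer's value in $I$ and the testers' values in $J$. The same holds for subgame-perfect equilibria.*

*Proof.* Apply Lemma 7 to $\mathcal A^+$. The rational data $S,K,\eta,\kappa$ do not depend on $M$, so the game is computable from $M$.

If $M$ halts, take $n$ large, the lottery $B_n$, and the inert profile with $\delta=t_n/\kappa$. This is a subgame-perfect equilibrium that meets the constraints.

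If $M$ does not halt, consider any profile that meets the constraints, and let $B$ be the observer's lottery. Some tester can make his expected score $0$, and hence his lottery $B$. This moves his value from $J$ to $I$, so the profile is not an equilibrium. ∎

### 3.4 Undecidability

**Theorem 9.** *Let $\rho$ be any risk measure that is not qualitative. Then $\mathrm{CE}(\{\rho\})$ and $\mathrm{SPCE}(\{\rho\})$ are undecidable, even in five-player turn-based stopping games. The constraints can be fixed: for some rational $c$, one player's value must exceed $c$, three players' values must be at most $c$, and the fifth player is unconstrained.*

*Proof.* Take lotteries $L,L'$ with the same support $S$, and a rational $c$ with $\rho(L')<c<\rho(L)$.

We can transform $L$ into $L'$ in finitely many steps, each moving mass from one payoff that has too much to one that has too little. Every probability stays between its values in $L$ and $L'$, so the support remains $S$. One of these steps goes from a lottery $B_0$ with $\rho(B_0)>c$ to a lottery $B_0-t_0\eta$ with value at most $c$. Here $t_0>0$, and $\eta$ is a difference of two unit vectors.

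Bisect this segment repeatedly, always keeping a half whose first end has value above $c$ and whose second end has value at most $c$. We obtain lotteries $B_n$ with
$$\rho(B_n)>c\ge\rho(B_n-2^{-n}t_0\eta).$$
For a small rational $\varepsilon>0$, they all lie in the polytope $K$ of lotteries on $S$ whose probabilities are all at least $\varepsilon$. Lemma 8 applies with $I=(c,\infty)$ and $J=(-\infty,c]$. ∎

**Corollary 10.** *For every real $p\in(0,1)$, constrained existence of equilibria for $\mathrm{VaR}_p$ is undecidable, even in five-player turn-based stopping games with payoffs in $\{0,1\}$ and closed intervals.*

*Proof.* On lotteries over $\{0,1\}$, the measure equals $1$ if $L(0)<p$, and $0$ otherwise. In the proof above, take $S=\{0,1\}$ and $c=1/2$. The constraints become $[1,1]$ for the observer, $[0,0]$ for the testers, and $[0,1]$ for the controller. ∎

The same proof applies if value at risk is defined with "$\le p$" instead of "$<p$".

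### 3.5 The case of closed intervals

A mild assumption on the measure removes the strict inequality from Theorem 9.

**Theorem 11.** *Let $L_0,L_1$ be rational lotteries with the same support, and put $L_t=(1-t)L_0+tL_1$. Suppose that $f(t)=\rho(L_t)$ is non-decreasing and non-constant on $[0,1]$. Then there are fixed reals $x\ge y$ such that Theorem 9 holds with the intervals $[x,\infty)$ and $(-\infty,y]$. They can be chosen rational if $f$ is discontinuous or strictly increasing.*

*Such lotteries $L_0,L_1$ exist for every monotone measure that is not qualitative.*

*Proof.* Let $\eta=L_1-L_0$. If $f$ is discontinuous, it has a one-sided jump at some point. Choose rationals $y<x$ strictly inside the jump, and apply Lemma 8 with $K$ the segment from $L_0$ to $L_1$.

If $f$ is continuous, all but countably many $c\in(f(0),f(1))$ are attained at exactly one point $t^*$. Choose such a $c$, rational if $f$ is strictly increasing, and set $x=y=c$. Let $K=\{L_t\mid t_1\le t\le t_2\}$, with rationals $0<t_1<t^*<t_2<1$. Apply Lemma 7 to the arena $\mathcal A$ for $e=-1$, with $2\kappa<\min(t_1,1-t_2)$.

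If $M$ does not halt, take $B=L_{t^*}$ and the inert profile with $\delta=0$. This subgame-perfect equilibrium gives the observer and the testers the value $c$. If $M$ halts, a profile that meets the constraints has $B=L_t$ with $t\ge t^*$. Some tester can make his expected score negative. He then obtains $L_{t'}$ with $t'>t^*$, whose value exceeds $c$. So the profile is not an equilibrium.

Finally, let $\rho$ be monotone, and let $\rho(L)<\rho(L')$ with $L,L'$ of support $S$. Let $L_0$ and $L_1$ put mass $1-\varepsilon$ on $\min S$ and on $\max S$ respectively, and spread the rest uniformly on $S$. For a small rational $\varepsilon>0$, monotonicity gives $\rho(L_0)\le\rho(L)<\rho(L')\le\rho(L_1)$, and shows that $f$ is non-decreasing. ∎

For example, conditional value at risk, expectiles and variance-penalised expectation are each strictly increasing along some rational segment of lotteries over $\{0,1\}$. Their problems are therefore undecidable with closed rational constraints.

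## 4 Exact algorithms for qualitative measures

### 4.1 The dichotomy

**Theorem 12.** *Let $\mathcal R$ be a finite set of effective risk measures. In concurrent stopping games, $\mathrm{CE}(\mathcal R)$ is decidable if and only if every measure in $\mathcal R$ is qualitative. The same holds for $\mathrm{SPCE}(\mathcal R)$.*

*Proof.* One direction is Theorem 9. For the other, we use Rabin's theorem that the monadic second-order theory of the full tree over a finite alphabet is decidable [9].

Histories form a regular subset of the tree whose letters are the pairs $(\bar a,v)$. Describe a strategy by one set of nodes per action, namely the histories at which that action has positive probability. A family of sets arises in this way exactly when it selects a nonempty set of available actions at each non-terminal history.

Given these sets, a terminal $t$ is reached with positive probability after $h$ exactly when some extension of $h$ ends in $t$ and uses only selected actions after $h$. This is expressible in the logic. Since the game is stopping, the set of these terminals determines the support of each player's lottery, and hence its value.

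There are finitely many sets of terminals, so all relevant comparisons of values can be computed in advance. The problem becomes a sentence that quantifies existentially over the sets of a profile, and universally over those of a deviation. For subgame perfection, it also quantifies universally over $h$. ∎

### 4.2 Monotone measures, and an example

In the rest of this section, all measures are qualitative and monotone. The next fact is in the spirit of Arrow and Hurwicz's analysis of decisions under ignorance [1].

**Lemma 13.** *A monotone qualitative measure has the form $\rho(L)=\varphi(\min L,\max L)$, where $\varphi$ is non-decreasing in both arguments.*

*Proof.* For $a\le b$, let $\varphi(a,b)$ be the value of the lottery that pays $a$ or $b$ according to a fair coin. This function is non-decreasing by monotonicity. Let $L$ have extremes $a$ and $b$. Moving all intermediate mass to $a$, or all of it to $b$, gives two lotteries with support $\{a,b\}$, one below $L$ and one above. Hence $\rho(L)=\varphi(a,b)$. ∎

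**Example 14.** A player using $\mathbb H_{1/2}$ chooses between a sure payoff of $1$ and a coin toss paying $0$ or $3$. The toss has value $3/2$, and is optimal. Now let chance first decide whether he faces this choice or is simply paid $3$. Tossing still has value $3/2$, but the sure payoff now yields the support $\{1,3\}$ and the value $2$.

Thus, an initial chance branch to a payoff that the player already obtains can destroy an equilibrium. This never happens to a pessimist or an optimist. To handle general measures, we must record which risks a player had to accept in order to reach each history.

### 4.3 Witnesses

Fix a nonempty set $T^*\subseteq T$. Let $z_i$ be player $i$'s value when exactly the terminals of $T^*$ are reached with positive probability. We write $\varphi_i$ for the function that Lemma 13 gives for $\rho_i$.

We annotate histories with *labels* $(o,\bar c,Z)$, whose components have the following meaning.

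- The element $o\in\Pi\cup\{\bot\}$ is the player, if any, who has played outside the prescribed support. Player $i$ is *active* if $o\in\{\bot,i\}$.
- The *cap* $c_i\in\mu_i(T)$ of an active player asserts that any strategy of $i$ reaching this history risks a payoff of at most $c_i$.
- The set $Z\subseteq\Pi\cup T$ lists *obligations*. A terminal in $Z$ must still be reached. A player in $Z$ is *anchored*: the risk asserted by the cap must still be exhibited below this history.

**Definition 15 (Move).** A *move* at a vertex $v\notin T$ with label $(o,\bar c,Z)$ chooses a nonempty set $B_j\subseteq\mathsf{Av}_j(v)$ for each player $j$. For an active $i$ and any $a\in\mathsf{Av}_i(v)$, let
$$\mathsf{Out}(i,a)=\{(\bar a,w)\mid a_i=a,\ \ a_j\in B_j\text{ for all }j\ne i,\ \ \Delta(v,\bar a)(w)>0\}.$$
The elements of these sets are the *children*. The move gives each child $(\bar a,w)$ a label $(o',\bar c',Z')$, subject to three conditions.

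1. If $o\ne\bot$, then $o'=o$. Otherwise, $o'$ is the player $j$ with $a_j\notin B_j$ if there is one, and $\bot$ if there is none.
2. For each active $i$ and each $a$, the children in $\mathsf{Out}(i,a)$ share a cap $c_i'\le c_i$. If $i\in Z$ or $c_i'<c_i$, then exactly one of them has $i\in Z'$. Otherwise, none does. In a child where $i$ is not active, $c'_i=c_i$ and $i\notin Z'$.
3. Each terminal in $Z$ belongs to the set $Z'$ of exactly one child, and that child has $o'=\bot$. No other terminal belongs to any $Z'$.

A terminal $t$ with label $(o,\bar c,Z)$ is *accepting* if:

- **(T1)** $Z\cap T\subseteq\{t\}$, and $t\in T^*$ if $o=\bot$;
- **(T2)** $\mu_i(t)\le c_i$ for every player $i\in Z$;
- **(T3)** $\varphi_i\big(\min(c_i,\mu_i(t)),\,\mu_i(t)\big)\le z_i$ for every active player $i$.

**Definition 16 (Witness).** A *witness* is a tree of labelled histories whose root is $v_0$, with a label of the form $(\bot,\bar c,\Pi\cup T^*)$. Each non-terminal node is expanded by a move, each terminal node is accepting, and along each infinite branch $Z$ is empty from some point on.

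**Lemma 17 (App. B.1).** *Some equilibrium reaches exactly the terminals of $T^*$ with positive probability if and only if a witness exists. If all measures have the form $\mathbb M_\gamma$, the witness can be chosen so that caps never change.*

### 4.4 Upper bounds

The next lemma is the counting argument of [5], applied to our obligations.

**Lemma 18.** *Let $k=|\Pi|+|T|$. A witness whose caps never change contains at most $(k^2+1)\|\mathcal G\|$ distinct sets $Z$.*

*Proof.* Let $C_v$ be the set of players with at least two actions at $v$. Let $\mathcal C$ be the family of all subsets of the sets $C_v$. As $\Delta$ is explicit, $|\mathcal C|\le\|\mathcal G\|$.

Since caps are constant, $Z$ can only shrink along a branch. An obligation shared by two children of a node at $v$ must be a player whose actions in those children differ. So the shared obligations form a subset of $C_v$.

Every set outside $\mathcal C$ contains a minimal set $C\notin\mathcal C$. There are at most $k|\mathcal C|$ such minimal sets, since each is a member of $\mathcal C$ with one element added. By the previous paragraph, the nodes with $C\subseteq Z$ lie on a single branch, which carries at most $k$ distinct nonempty sets. The total is at most $|\mathcal C|+k^2|\mathcal C|$. ∎

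**Theorem 19.** *If all measures in $\mathcal R$ are efficient, monotone and qualitative, then $\mathrm{CE}(\mathcal R)$ is in PSPACE. It is in NP if, in addition, the number of players is fixed or all measures have the form $\mathbb M_\gamma$.*

*Proof.* Guess $T^*$ and the caps of the root, and check that $z_i\in I_i$ for all $i$. It remains to decide whether a witness exists.

A witness is a winning strategy in a finite two-player game on pairs of a vertex and a label. *Prover* picks moves, and *Refuter* picks children. Prover wins if the play ends in an accepting terminal, or is infinite and has $Z=\emptyset$ from some point on. Moves have polynomial size, and can be checked in polynomial time.

*Polynomial space.* A change of label sets $o$, lowers a cap, or leaves both unchanged and shrinks $Z$. So the label changes polynomially often along a play, and never returns to an earlier value.

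We compute recursively the set $\mathsf{Win}(\Lambda)$ of vertices from which Prover wins with label $\Lambda$. For $Y\subseteq V$, let $\Phi(Y)$ contain the terminals that are accepting with label $\Lambda$, and the vertices having a move in which every child, with vertex $w$ and label $\Lambda'$, satisfies
$$w\in Y\ \text{ if }\Lambda'=\Lambda,\qquad w\in\mathsf{Win}(\Lambda')\ \text{ otherwise.}$$
Then $\mathsf{Win}(\Lambda)$ is the greatest fixed point of $\Phi$ if $\Lambda$ has no obligation, and the least one otherwise. The recursion has polynomial depth. Each level enumerates moves and iterates $\Phi$ in polynomial space.

*Membership in NP.* In both special cases, if a witness exists, then one exists with polynomially many labels. For the measures $\mathbb M_\gamma$, this follows from Lemmas 17 and 18. For a fixed number of players, there are polynomially many triples $(o,\bar c,Z\cap\Pi)$. Moreover, each terminal obligation follows a single branch. So the sets $Z\cap T$ in a witness are pairwise nested or disjoint, and there are at most $2|T|$ of them.

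Restrict Prover to moves that use only the labels of such a witness. She still wins. As her objective is a co-Büchi condition, she wins with a positional strategy [7], which is a table of polynomially many moves. We guess this table. We then check that all reachable terminals are accepting, and that no reachable cycle carries an obligation. ∎

### 4.5 Hardness

Among monetary measures, the behaviour of Example 14 occurs everywhere outside the family $\mathbb M_\gamma$.

**Lemma 20 (App. B.2).** *Let $\rho$ be monetary and qualitative, and not of the form $\mathbb M_\gamma$. Then there are rationals $a<m<b$ with*
$$m\le\varphi(a,b)<\varphi(m,b).$$

**Lemma 21.** *For such a measure $\rho$, the problem $\mathrm{CE}(\{\rho\})$ is PSPACE-hard, even in acyclic turn-based games.*

*Proof.* We reduce from the truth of quantified Boolean formulas in prenex conjunctive normal form, which is PSPACE-complete [11]. As in the hardness proof of [5] for approximate Nash equilibria, there is a player Eve and one player per literal. Unless stated otherwise, a terminal pays $b$ to Eve and $m$ to each literal player.

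The variables are visited in order. For each one, a literal $\ell$ is *selected*, by Eve if the variable is existential and by a fair coin otherwise. Player $\ell$ may then quit, which ends the game with payoff $a$ for Eve. If he stays, chance goes with equal probabilities to a terminal $t_\ell^-$ paying him $a$, to a terminal $t_\ell^+$ paying him $b$, or onwards. After the last variable, chance picks a clause uniformly, Eve names a literal $\ell$ of that clause, and the game ends in $t_\ell^+$.

Fix a rational $y$ with $\varphi(a,b)\le y<\varphi(m,b)$. We require Eve's value to be at least $b$, and all other values to be at most $y$.

*If the formula is true,* let everybody stay. Let Eve follow a winning strategy for the formula, and always name a selected literal. She surely gets her best payoff. The terminals $t_\ell^\pm$ are reached only after player $\ell$ has stayed. So any strategy gives him either the sure payoff $m$, or a lottery with extremes $a$ and $b$. If $\ell$ is selected with positive probability, his value is $\varphi(a,b)\ge m$, which he cannot improve. Otherwise, he never moves and has value $m$. We have an equilibrium that meets the constraints.

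*If the formula is false,* consider a profile that meets the constraints. Nobody quits with positive probability, because $\varphi(a,b)<\varphi(m,b)\le b$. Since Eve has no winning strategy for the formula, some compatible history ends with her naming a literal $\ell$ that was not selected. Let player $\ell$ deviate by always quitting. That history keeps its probability, so he still gets $b$ with positive probability, and he never gets $a$. His value becomes at least $\varphi(m,b)>y$. So the profile is not an equilibrium. ∎

### 4.6 Conclusion

Theorems 9 and 19 and Lemma 21 give the classification.

**Theorem 22.** *Let $\mathcal R$ be a finite set of efficient monetary risk measures. In concurrent stopping games, $\mathrm{CE}(\mathcal R)$ is:*

1. *in NP if every measure in $\mathcal R$ has the form $\mathbb M_\gamma$;*
2. *PSPACE-complete if all are qualitative, and at least one is not of that form;*
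3. *undecidable otherwise.*

Call a measure *homogeneous* if multiplying all payoffs by a positive rational multiplies the value by the same factor.

**Corollary 23.** *Let $\rho$ be efficient, monetary and homogeneous. Then $\mathrm{CE}(\{\rho\})$ is decidable if and only if $\rho$ is a Hurwicz criterion. Unless NP = PSPACE, it is in NP if and only if $\rho$ is the pessimistic or the optimistic measure.*

*Proof.* If $\rho$ is qualitative, then $\varphi(a,b)=a+(b-a)\varphi(0,1)$, so $\rho=\mathbb H_\alpha$ with $\alpha=\varphi(0,1)$. Such a measure has the form $\mathbb M_\gamma$ exactly when $\alpha\in\{0,1\}$. Now apply Theorem 22. ∎

## 5 Discussion

XRSEs disregard the probabilities of payoffs, which is a strong idealisation. Theorem 9 shows that exact algorithms for unrestricted strategies require it, as long as players evaluate by a function of their payoff distribution and constraints may be strict. Among homogeneous monetary measures that are efficient, the extreme ones are moreover the only ones with a problem in NP, unless NP = PSPACE.

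Our results have three limitations. First, the algorithms assume that the game is stopping. Otherwise, whether infinite plays have positive probability is not determined by the supports of the strategies. Second, we do not settle every measure when constraints must be both closed and rational. Theorem 11 leaves out, for instance, measures that vary like a continuous staircase with a plateau at every rational level. Third, the general reduction uses five players, and we do not know the least number that works for all measures.

Finally, Theorem 12 makes subgame-perfect XRSEs decidable in stopping games, but we have not determined their complexity.

## A Appendix for Section 3

### A.1 Proof of Lemma 4

We may assume that $M$ empties both counters before it halts. Put $k_1=32$, $k_2=33$ and $\theta=33^{-4}$. The counter values $(n_1,n_2)$ have the *code* $n=k_1^{n_1}k_2^{n_2}$. We store them in the weight vector $\lambda=(1,s)$, where $s=1/n$. Let $N$ be the set of all codes.

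Describe each transition out of a location by a triple $(g,m,\ell')$. The *guard* $g\subseteq N$ is the set of codes at which it is enabled, $m$ is the factor by which it multiplies $s$, and $\ell'$ is its target.

- An increment of counter $j$ has $g=N$ and $m=1/k_j$.
- A test of counter $j$ has two transitions. The zero case has $g=\{k_{3-j}^u\mid u\ge0\}$ and $m=1$. The decrement has $g=k_jN$ and $m=k_j$.

Exactly one transition is enabled in each non-halting configuration. We always have $\theta m\le1/32$, $\theta m^2\le1/2$ and $\theta m^4\le1$.

**Checking a guard.** Let $\mathrm{dist}_g(s)$ be the distance from $s$ to the set $\hat g=\{1/n\mid n\in g\}\cup\{0\}$. Take a finite automaton, without dead ends, for the words over $\{k_1,k_2\}$ whose product is in $g$. Given a rational $\omega>0$, turn it into a system as follows. An edge labelled $k$ becomes a rule with reward $0$ and one branch, with matrix $\mathrm{diag}(k^{-2},k^{-1})$. Each accepting state also gets a rule with reward $\omega(-1,2)^\top$ and no branch.

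The possible returns from the initial state $q_{g,\omega}$ are the vectors $\omega(-u^2,2u)^\top$ with $u\in\hat g$. Hence
$$F_{q_{g,\omega}}(1,s)=\omega\max_{u\in\hat g}(2su-u^2)=\omega\big(s^2-\mathrm{dist}_g(s)^2\big).$$

**Simulating the machine.** Each location $\ell$ is a state. A transition $(g,m,\ell')$ becomes a rule with reward $0$ and the two branches
$$\big(\ell',\ \mathrm{diag}(\theta,\theta m)\big)\quad\text{and}\quad\big(q_{g,\omega},\ \mathrm{diag}(\theta,\theta)\big),\qquad\text{where }\omega=\frac{1-\theta m^2}{\theta}.$$
The halting location has one rule, with reward $(e/256-1,\ 2)^\top$ and no branch.

For $s>0$, put $G_\ell(s)=F_\ell(1,s)-s^2$. Equation (1) gives
$$G_\ell(s)=\max_{(g,m,\ell')}\Big(\theta\,G_{\ell'}(ms)-(1-\theta m^2)\,\mathrm{dist}_g(s)^2\Big)\tag{2}$$
at non-halting locations, and $G_\ell(s)=e/256-(s-1)^2$ at the halting one.

**A bound on all future gains.** We claim that
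$$G_\ell(s)\le s^4/16\qquad\text{for all }\ell\text{ and all }s>0.\tag{3}$$
At the halting location, $G_\ell(s)$ is negative for $s<1/2$, and at most $1/256\le s^4/16$ for $s\ge1/2$.

Let $\Gamma$ be the least nonnegative number such that $G_\ell(s)\le s^4/16+\Gamma$ for all $\ell$ and $s$. It is finite, because $F_\ell(1,s)=O(1+s)$. By (2) and $\theta m^4\le1$, every non-halting location satisfies $G_\ell(s)\le s^4/16+\theta\Gamma$. So $\Gamma\le\theta\Gamma$, which proves (3).

**Cheating does not pay.** Let $s=1/n$ for a code $n$, and consider a transition with $n\notin g$. Then
$$\mathrm{dist}_g(s)\ge\frac1n-\frac1{n+1}\ge\frac{s^2}2.$$
By (3), the term of this transition in (2) is at most $s^4/16-s^4/8<0$.

**Conclusion.** Let $(\ell_t,s_t)_t$ be the run of $M$, and put $u_t=G_{\ell_t}(s_t)$. In (2), the enabled transition contributes $\theta u_{t+1}$, and any other transition contributes a negative number. So $u_t$ has the same sign as $u_{t+1}$, and $|u_t|\le\theta|u_{t+1}|$.

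If the run is infinite, the sequence $(u_t)$ is bounded because $s_t\le1$, and hence $u_0=0$. If the run is finite, it ends with $s_t=1$ and $u_t=e/256$, so $u_0$ is nonzero and has sign $e$.

Add a state $q_0$ with one rule, of reward $(-\theta,0)^\top$ and with one branch $(\ell_0,\mathrm{diag}(\theta,\theta))$. Then $F_{q_0}(1,1)=\theta u_0$. Finally, multiply all rewards by a small positive rational, so that they lie in $[-\frac12,\frac12]^2$. ∎

### A.2 Proof of Lemma 5

Take the system of Lemma 4, and put $F=F_{q_0}(1,1)$ and $\nu=F/8$. All returns lie in $[-1,1]^2$, so $\nu\le1/4$. Item 1 follows from Lemma 4.

A column vector $x\in\mathbb R^3$ of scores will represent the return $Px$, where
$$P=\begin{pmatrix}1&1&0\\0&1&1\end{pmatrix}.$$
Inequalities between vectors are componentwise.

**The gadget of a branch.** Consider a branch $(q',D)$, and write $32D=\mathrm{diag}(d,d')$, with $d,d'\in[0,1]$. We pass from $P_0=P$ to $P_3=32DP$ one column at a time:
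$$P_1=\begin{pmatrix}d&1&0\\0&1&1\end{pmatrix},\qquad P_2=\begin{pmatrix}d&d&0\\0&d'&1\end{pmatrix},\qquad P_3=\begin{pmatrix}d&d&0\\0&d'&d'\end{pmatrix}.$$
Thus $0\le P_i\le P_{i-1}$, and these two matrices differ only in column $i$. The vectors
$$\xi^1=(1,-d,d),\qquad\xi^2=(-1,1,-d'),\qquad\xi^3=(1,-1,1)$$
satisfy $P_i\xi^i=0$.

The gadget consists of tests $1$, $2$ and $3$, after which the play goes to $q'$. In test $i$, tester $i$ quits or stays. Quitting ends the game with score $0$ for him and $-1$ for the other testers. If he stays, the play moves on with probability $1/2$. With the remaining probability, the controller chooses between two terminals with scores $\xi^i$ and $-\xi^i$.

**The arena.** At a state $q$, the controller picks a rule, with reward $(b_1,b_2)$ say. With probability $1/2$, the game ends with scores $(2b_1,0,2b_2)$. Otherwise it enters the gadget of one of the two branches, each with probability $1/4$. All scores so far lie in $[-1,1]$.

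The initial vertex leads to $q_0$ with probability $1/2$. Otherwise, the controller ends the game by choosing as score vector a vertex of the polytope
$$Q=\{u\in[-2,2]^3\mid u_1+2u_2+u_3\le0\}.$$
Every cycle passes through a chance vertex that ends the game with probability $1/2$, so the arena is stopping.

**Proof of Item 2.** Fix a profile. Let $x_i(h)$ be the least expected score that tester $i$ can obtain from $h$ when the others follow the profile. This minimum exists by compactness, since the game ends geometrically fast.

Let $h$ be the start of test $i$, let $h'$ be the history after staying, and let $h''$ be the history after moving on. Then $x_i(h)=\min(0,x_i(h'))$. For $j\ne i$, we have $x_j(h)\le x_j(h')$, since quitting gives tester $j$ the lowest possible score. Now $u\min(0,x)\le u'x$ for every real $x$ whenever $0\le u'\le u$. Also, $x(h')$ is $x(h'')/2$ plus a multiple of $\xi^i$. Therefore
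$$P_{i-1}\,x(h)\le P_i\,x(h')=\tfrac12P_i\,x(h'').$$
Chaining the three tests, the vectors at the entry and the exit of a gadget satisfy $Px(\text{entry})\le4D\,Px(\text{exit})$.

Let $h$ end in a state $q$, where the controller picks rule $r$ with probability $p_r$. Let $h_{r,j}$ be the exit history of branch $j$ of rule $r$. We obtain
$$Px(h)\le\sum_rp_r\Big(b_r+\sum_jD_{r,j}\,Px(h_{r,j})\Big).\tag{4}$$
Let $\Gamma$ be the least nonnegative number such that $\lambda Px(h)\le F_q(\lambda)+\Gamma\|\lambda\|_1$ for all such $h$ and all $\lambda\ge0$. It is finite, since scores and returns are bounded. Equations (1) and (4) give $\Gamma\le\frac2{32}\Gamma$, so $\Gamma=0$.

Taking $\lambda=(1,1)$, we get $x_1+2x_2+x_3\le F$ at $q_0$. By the definition of $Q$, this weighted sum is at most $F/2$ at the initial vertex. The weights add up to $4$, so some tester has $x_i\le F/8=\nu$.

**Proof of Item 3.** The testers always stay. The controller chooses rules according to a policy from $q_0$ that is optimal for $\lambda=(1,1)$. After histories that leave this policy, she chooses them in an arbitrary deterministic way. For a history $h$ ending in a state, let $X(h)$ be the return of the policy that she follows from $h$.

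We assign a vector $x(h)$ to each history. Consider an occurrence of a gadget, with exit history $h^+$, and write $X(h^+)=(Y_1,Y_2)$. To the starts of its three tests, assign
$$x^1=\tfrac18(0,\ dY_1,\ d'Y_2-dY_1),\qquad x^2=\tfrac14(Y_1,\ 0,\ d'Y_2),\qquad x^3=\tfrac12(Y_1-Y_2,\ Y_2,\ 0).$$
Let $h$ end in a state where the chosen rule has reward $(b_1,b_2)$. Assign to $h$ the vector $(b_1,0,b_2)$, plus a quarter of the vector $x^1$ of each of the two following gadgets. All these vectors lie in $[-1,1]^3$. Since $Px^1=4D\,X(h^+)$, we have $Px(h)=X(h)$ whenever $h$ ends in a state.

Put $x^4=x(h^+)$. Using $Px^4=(Y_1,Y_2)^\top$, direct substitution gives
$$x^i=\tfrac12x^{i+1}-\tfrac12x^{i+1}_i\,\xi^i\qquad\text{and}\qquad x^i_i=0\qquad(i=1,2,3).\tag{5}$$
In test $i$, let the controller randomise between $\xi^i$ and $-\xi^i$ with mean $-x_i^{i+1}\xi^i$. Assign to each terminal history its score vector, and to each remaining history the mean of the vectors of its successors.

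By (5), the vector of every non-terminal history is the mean of those of its successors. Moreover, in test $i$, coordinate $i$ equals $0$ whether tester $i$ quits or stays. So $x_i(\cdot)$ is a bounded martingale under every strategy of tester $i$. Since the arena is stopping, his expected score from any history $h$ is $x_i(h)$, whatever he does. The profile is therefore inert.

It remains to fix the controller's choice in $Q$. Let $x^0$ be the vector at $q_0$, so that $x^0_1+2x^0_2+x^0_3=F$. For $0\le\delta\le\nu$, the vector $u=2\delta(1,1,1)-x^0$ lies in $[-2,2]^3$, and satisfies $u_1+2u_2+u_3=8\delta-F\le0$. So the controller can randomise over the vertices of $Q$ with mean $u$. All three expected scores then equal $\delta$. ∎

## B Appendix for Section 4

### B.1 Proof of Lemma 17

**From a witness to an equilibrium.** At each node, let $\sigma_j$ be uniform on $B_j$. Outside the tree, let it be arbitrary. The histories compatible with $\bar\sigma$ are the nodes with $o=\bot$. Every history compatible with a deviation of player $i$ is a node where $i$ is active.

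Each obligation $t\in T^*$ follows a branch with $o=\bot$. That branch is finite, and by (T1) it ends in $t$. Again by (T1), no terminal outside $T^*$ is reached. So $\bar\sigma$ reaches exactly $T^*$, and has the values $z_i$.

Consider a deviation $\tau_i$ whose lottery has extremes $a\le b$. Choose a compatible terminal history $h$ with payoff $b$, and let $c$ be the cap of $i$ at $h$. We show that $a\le c$.

Some node compatible with $(\bar\sigma_{-i},\tau_i)$ has $i\in Z$ and cap $c$. If the cap never changes along $h$, this is the root. Otherwise, let $a'$ be the action of $i$ at the last step of $h$ where the cap drops, and take the child in $\mathsf{Out}(i,a')$ in which $i$ is anchored.

From that node, repeatedly choose an action in the support of $\tau_i$, and go to the corresponding child in which $i$ is anchored. This branch is compatible with the deviation. It is finite, because $Z$ is never empty on it. Caps do not increase, so by (T2) it ends with a payoff of at most $c$.

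Hence $a\le\min(c,b)$, and (T3) at $h$ gives $\varphi_i(a,b)\le z_i$. The deviation is not profitable.

**From an equilibrium to a witness.** Let $\bar\sigma$ be an equilibrium reaching exactly $T^*$. At each history $h$, take $B_j=\mathsf{Supp}(\sigma_j(h))$. For each $t\in T^*$, fix a compatible history ending in $t$, and pass the obligation $t$ along it. This ensures (T1).

Let $W_i(h)$ be the largest minimum payoff that player $i$ can obtain from $h$ against $\bar\sigma_{-i}$. Let $W_i(h,a)$ be the least value of $W_i$ over the children of $h$ in $\mathsf{Out}(i,a)$. Then $W_i(h)=\max_aW_i(h,a)$ at every non-terminal history.

*Ranks.* Fix $i$ and a threshold $c$. A terminal history has *$c$-rank* $0$ if it pays at most $c$ to player $i$. A non-terminal history has $c$-rank at most $n+1$ if, for every action $a$, some child in $\mathsf{Out}(i,a)$ has $c$-rank at most $n$.

A history has finite $c$-rank exactly when $W_i(h)\le c$. One direction is an induction on the rank. For the other, a non-terminal history without finite rank has an action none of whose children has finite rank, because there are finitely many actions. By always choosing such an action, player $i$ reaches only terminals that pay more than $c$. As the game is stopping, $W_i(h)>c$.

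*Caps and anchors.* At the root, put $c_i=W_i(v_0)$. After action $a$ of an active player $i$ at $h$, put $c_i'=\min(c_i,W_i(h,a))$. Whenever Definition 15 requires $i$ to be anchored in a child in $\mathsf{Out}(i,a)$, choose one of least $c'_i$-rank.

This maintains the invariant that $W_i(h)\le c_i$ whenever $i\in Z$. Indeed, if $i\in Z$ or $c_i'<c_i$, then $W_i(h,a)\le c'_i$, so the chosen child has finite $c_i'$-rank. At terminals, the invariant is (T2).

Along an infinite branch, the caps eventually stop changing. From then on, no player enters $Z$, and the rank of each player who remains in $Z$ decreases at every step. Terminal obligations follow finite histories. So $Z$ is eventually empty.

*Condition (T3).* Let $h$ end in a terminal $t$, and let $i$ be active at $h$, with cap $c_i$. Consider the deviation that plays $i$'s actions along $h$, and secures $W_i$ as soon as the play leaves $h$. It reaches $t$ with positive probability. If the play leaves $h$ after a prefix $h'$ and an action $a$, the deviation secures at least $W_i(h',a)\ge c_i$. Its minimum payoff is thus at least $\min(c_i,\mu_i(t))$, and its maximum at least $\mu_i(t)$. Its value is at most $z_i$, so (T3) follows from the monotonicity of $\varphi_i$.

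**Constant caps.** Suppose that $\rho_i=\mathbb M_{\gamma_i}$ for each $i$. Keep $c_i=W_i(v_0)$ everywhere, and pass anchors by least $c_i$-rank as before. Only (T3) needs a new argument.

Player $i$ has a deviation with minimum payoff $c_i$, so $c_i\le z_i$. If $i$ is active at a node ending in $t$, then some deviation reaches $t$, so $\mu_i(t)-\gamma_i\le z_i$. Therefore
$$\max\big\{\min(c_i,\mu_i(t)),\ \mu_i(t)-\gamma_i\big\}\le z_i,$$
which is (T3). ∎

### B.2 Proof of Lemma 20

For rational $d\ge0$, put $g(d)=-\varphi(-d,0)$. Since $\rho$ is monetary, $g(0)=0$ and $\varphi(a,b)=b-g(b-a)$. Both $g(d)$ and $d-g(d)=\varphi(0,d)$ are non-decreasing. So $g$ is $1$-Lipschitz, and extends continuously to $[0,\infty)$ with the same properties. In particular, $0\le g(d)\le d$.

Suppose that there is no triple as in the statement, and fix a rational $d>0$. Let $d'$ be a rational with $g(d)<d'<d$. The triple $(a,m,b)=(-d,-d',0)$ satisfies $m\le\varphi(a,b)$. It must therefore satisfy $\varphi(m,b)=\varphi(a,b)$, that is, $g(d')=g(d)$.

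By continuity, $g$ is constant on $[g(d),d]$, so $g(g(d))=g(d)$. The function $x-g(x)$ is non-decreasing and nonnegative, so it vanishes on $[0,g(d)]$. Thus
$$g(x)=\min(x,g(d))\qquad\text{for all }0\le x\le d.$$
Letting $d$ tend to infinity gives $g(x)=\min(x,\gamma)$, where $\gamma=\sup g\in[0,\infty]$. Hence $\varphi(a,b)=\max(a,b-\gamma)$ and $\rho=\mathbb M_\gamma$, contrary to the assumption. ∎
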